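\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Convergence Analysis for First-Kind Fredholm Integral Equations with Scattered Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ling and Zhang on Tikhonov regularization of first-kind Fredholm equations from noisy point values, when the range of the operator lies in the Sobolev space of order $m$. A Fourier series and one orthogonal projection bound the noise contribution to the error by an average of squares of linear forms in the noise. For sub-Gaussian noise, the exponential tail bounds then follow from convexity of the exponential function. For noise of bounded variance, the mean-square rates follow by taking expectations. The proof uses no covering entropy, chaining, peeling, eigenvalue estimate or concentration theorem for quadratic forms. It allows arbitrary sampling points. Quasi-uniformity is needed only to pass to the weak norm.
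\end{abstract}

\section{Introduction}

The Fredholm integral equation of the first kind
\begin{equation}\label{eq:fredholm}
(Kx)(s)=\int_a^b k(s,t)\,x(t)\,\mathrm{d}t=y(s),\qquad s\in(a,b),
\end{equation}
with $k\in L^2((a,b)^2)$, is a standard model of an ill-posed problem \cite{EHN}. When $y$ is observed at finitely many points with random errors, a regularized solution is itself random, and one wants to bound the probability that its error is large. Ling and Zhang \cite[Theorem 4.1]{LZ} proved that this probability has a Gaussian tail if the noise is sub-Gaussian and the range of $K$ lies in a Sobolev space. No source condition is required.

Their proof follows the empirical-process method of van de Geer \cite{Geer}, as developed for splines and inverse source problems in \cite{CTZ,CZZ}. It takes the entropy of Sobolev balls from Birman and Solomyak \cite{BS}, inserts it into a chaining inequality \cite{VW}, and sums over a doubly indexed family of dyadic shells. Their mean-square estimates have a separate proof, through approximation numbers, the sampling inequalities of Utreras \cite{Utreras} and a discrete eigenvalue problem. The later paper \cite{LZ2} on large linear systems also uses entropy, chaining and peeling for its tail bound.

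A second route can be assembled from the literature on kernel regression. The noise contribution is a quadratic form whose trace is the effective dimension of the sampled operator. One can estimate that trace through the spectrum and then apply a tail inequality for quadratic forms \cite{HKZ,RV}; see \cite{MS} for such inequalities in inverse problems. This gives finer information on deviations than the theorem asserts, but it needs both a spectral estimate and a concentration theorem. We show that the theorem follows directly from the variational equation, without either.

We work in the setting of \cite{LZ}. The range of $K$ is contained in $H^m(a,b)$ for an integer $m\ge1$, and $x^\dagger$ is the solution of \eqref{eq:fredholm} of least norm. At fixed points $s_1,\dots,s_n\in[a,b]$ we observe
\[
w_i=(Kx^\dagger)(s_i)+e_i,\qquad i=1,\dots,n.
\]
The errors $e_i$ are independent and centered, and for some $\sigma>0$ they satisfy one of two conditions:
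\begin{itemize}
\item[(N1)] bounded variance: $\E[e_i^2]\le\sigma^2$;
\item[(N2)] sub-Gaussian tails: $\E[\exp(te_i)]\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
\end{itemize}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(a,b)$. On $\R^n$ we use $(u,v)_n=\frac1n\sum_i u_iv_i$ and $|u|_n=(u,u)_n^{1/2}$. A continuous function is regarded as an element of $\R^n$ through its values at the $s_i$. For $\alpha>0$, the regularized solution $x_{n,\alpha}$ minimizes
\begin{equation}\label{eq:tikhonov}
J(x)=|Kx-w|_n^2+\alpha\|x\|^2
\end{equation}
over $L^2(a,b)$. The letter $C$ denotes constants independent of $n$, $\alpha$, $\sigma$ and $x^\dagger$.

The contributions of this paper are the following.
\begin{itemize}
\item We prove the main theorem of \cite{LZ} in full (Theorem \ref{thm:main}). With $\rho_0=\|x^\dagger\|+\sigma n^{-1/2}$ and the a priori choice of $\alpha$, each of $|Kx_{n,\alpha}-Kx^\dagger|_n/(\alpha^{1/2}\rho_0)$ and $\|x_{n,\alpha}\|/\rho_0$ exceeds $z$ with probability at most $2\exp(-cz^2)$. Beyond basic functional analysis, the tools are Parseval's identity and the inequalities of Cauchy--Schwarz, Jensen and Markov.
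\item The deterministic inequality behind the proof (Theorem \ref{thm:path}) also gives the mean-square estimates of \cite{LZ}, for every $\alpha>0$ and for arbitrary, possibly repeated, sampling points. For quasi-uniform points we recover the weak-norm estimates under both noise models.
\end{itemize}

The individual devices have precedents. The energy argument in Theorem \ref{thm:path} is that of \cite{CZZ} and \cite[Lemma 3.3]{LZ}. A weighted Cauchy--Schwarz inequality in an eigenbasis is Mendelson's method for localized kernel classes \cite{Mendelson}; see also \cite[Chapter 13]{Wainwright}. The idea closest to our Lemma \ref{lem:noise} is due to T.~Zhang \cite{Zhang02,Zhang05}, who bounds the effective dimension by the number of leading terms of a feature expansion plus a multiple of its tail. We make this split in the noise functional itself, so that no operator has to be diagonalized. The Gaussian averaging in Lemma \ref{lem:exp} is standard \cite{HKZ,Wainwright}, and the convexity step there is the one underlying the triangle inequality for Orlicz norms.

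Section \ref{sec:var} derives the deterministic inequality from the variational equation. Section \ref{sec:ms} applies it to noise of bounded variance and treats the weak norm. Section \ref{sec:sg} contains the main theorem, whose proof does not use Section \ref{sec:ms}.

\section{Variational characterization and a deterministic error bound}\label{sec:var}

We first expand the range of $K$ in a fixed system of bounded functions. Put $L=b-a$ and
\[
\varphi_1(s)=1,\qquad \varphi_{2\ell}(s)=\cos(\ell\pi s/L),\qquad \varphi_{2\ell+1}(s)=\sin(\ell\pi s/L),\qquad \ell\ge1.
\]
Then $|\varphi_j|_n\le1$, wherever the sampling points lie.

\begin{lemma}\label{lem:fourier}
The operator $K$ is bounded from $L^2(a,b)$ to $H^m(a,b)$. There is $M>0$, depending only on $K$, $m$, $a$ and $b$, such that for every $v\in L^2(a,b)$ there are coefficients $c_j$ with
\begin{equation}\label{eq:fourier}
Kv=\sum_{j\ge1}c_j\varphi_j\quad\text{uniformly on }[a,b],\qquad \sum_{j\ge1}j^{2m}c_j^2\le M^2\|v\|^2 .
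\end{equation}
\end{lemma}

\begin{proof}
Since $K$ is bounded into $L^2(a,b)$, it has closed graph as a map into $H^m(a,b)$, and so it is bounded into that space.

Extend $Kv$ to a $2L$-periodic function $f$ of class $C^{m-1}$ by filling the gap $[b,b+L]$ with the Hermite interpolation polynomial of degree at most $2m-1$. The interpolation data are the derivatives of $Kv$ of order less than $m$ at $b$ and $a$, which are bounded by $C\|Kv\|_{H^m}$. Hence the $H^m$ norm of $f$ over a period is at most $C\|v\|$. Let $c_j$ be the Fourier coefficients of $f$. Parseval's identity for $f$ and $f^{(m)}$ gives the inequality in \eqref{eq:fourier}. By Cauchy--Schwarz, $\sum_j|c_j|<\infty$, so the series converges uniformly to $f$.
\end{proof}

Define the energy norm by $\en{v}_\alpha^2=|Kv|_n^2+\alpha\|v\|^2$.

\begin{lemma}\label{lem:var}
The functional \eqref{eq:tikhonov} has a unique minimizer $x_{n,\alpha}$, and
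\begin{equation}\label{eq:var}
(Kx_{n,\alpha},Kv)_n+\alpha(x_{n,\alpha},v)=(w,Kv)_n\qquad\text{for all }v\in L^2(a,b).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fourier}, $\en{\cdot}_\alpha$ is a Hilbert norm equivalent to $\|\cdot\|$. The Riesz representation theorem gives a solution of \eqref{eq:var}, and expanding the squares gives $J(x_{n,\alpha}+v)=J(x_{n,\alpha})+\en{v}_\alpha^2$.
\end{proof}

The next lemma is the central step. The low frequencies of $Kv$ are controlled by $|Kv|_n$, and the high frequencies by the penalty. From now on $A=\sqrt2\,M^{1/(2m)}$.

\begin{lemma}\label{lem:noise}
For each $\alpha>0$ there are vectors $u_j\in\R^n$ with $|u_j|_n\le1$ and weights $p_j>0$ with $\sum_{j\ge1}p_j=1$ such that, for all $e\in\R^n$ and $v\in L^2(a,b)$,
\begin{equation}\label{eq:noise}
|(e,Kv)_n|\le A\,\alpha^{-\frac1{4m}}\Big(\sum_{j\ge1}p_j\,(e,u_j)_n^2\Big)^{1/2}\en{v}_\alpha .
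\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=(M^2/\alpha)^{1/(2m)}$, $N=\lfloor\Lambda\rfloor$ and $d_j=\min\{1,(\Lambda/j)^{2m}\}$. Then
\[
D:=\sum_{j\ge1}d_j\le\int_0^\infty\min\{1,(\Lambda/t)^{2m}\}\,\mathrm{d}t=\frac{2m}{2m-1}\,\Lambda\le A^2\alpha^{-\frac1{2m}} .
\]
Let $P$ be the orthogonal projection of $\R^n$ onto the span of $\varphi_1,\dots,\varphi_N$, with $P=0$ if $N=0$. Let $u_1,\dots,u_N$ be a $(\cdot,\cdot)_n$-orthonormal basis of this span, padded with zero vectors if necessary. For $j>N$ put $u_j=(I-P)\varphi_j$. All these vectors satisfy $|u_j|_n\le1$.

Since $I-P$ annihilates the first $N$ terms of the series \eqref{eq:fourier}, we have in $\R^n$
\[
Kv=PKv+(I-P)Kv=\sum_{j\le N}(Kv,u_j)_n\,u_j+\sum_{j>N}c_ju_j .
\]
Take the inner product with $e$ and apply Cauchy--Schwarz with the weights $d_j$:
\[
(e,Kv)_n^2\le\Big(\sum_{j\ge1}d_j\,(e,u_j)_n^2\Big)\Big(|PKv|_n^2+\Lambda^{-2m}\sum_{j>N}j^{2m}c_j^2\Big).
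\]
By \eqref{eq:fourier} and the choice of $\Lambda$, the last factor is at most $|Kv|_n^2+\alpha\|v\|^2$. Setting $p_j=d_j/D$ gives \eqref{eq:noise}.
\end{proof}

The vectors $u_j$ and the weights $p_j$ do not depend on the noise. We use them to define
\begin{equation}\label{eq:xi}
X_j=\frac{\sqrt n}{\sigma}\,(e,u_j)_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n u_{j,i}\,e_i,
\qquad
\xi=\Big(\sum_{j\ge1}p_jX_j^2\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:path}
For every $\alpha>0$ and every realization of the noise,
\begin{equation}\label{eq:path}
\en{x_{n,\alpha}-x^\dagger}_\alpha\le\alpha^{\frac12}\|x^\dagger\|+A\,\sigma n^{-\frac12}\alpha^{-\frac1{4m}}\,\xi .
\end{equation}
\end{theorem}

\begin{proof}
Taking $v=x_{n,\alpha}-x^\dagger$ in \eqref{eq:var} and using $w=Kx^\dagger+e$, we get
\[
\en{v}_\alpha^2=-\alpha(x^\dagger,v)+(e,Kv)_n .
\]
The first term on the right is at most $\alpha^{1/2}\|x^\dagger\|\,\en{v}_\alpha$. Bound the second by \eqref{eq:noise} and, if $v\ne0$, divide by $\en{v}_\alpha$.
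\end{proof}

\section{Mean-square and weak convergence under bounded variance}\label{sec:ms}

In this section we take expectations in \eqref{eq:path}, and then transfer the result to the weak norm used in \cite{LZ}.

\subsection{Convergence in expectation}

The following statement contains both estimates of \cite[Theorem 3.6]{LZ}.

\begin{theorem}\label{thm:ms}
Assume {\rm(N1)}. For arbitrary sampling points and every $\alpha>0$,
\[
\E\big[|Kx_{n,\alpha}-Kx^\dagger|_n^2\big]+\alpha\,\E\big[\|x_{n,\alpha}-x^\dagger\|^2\big]
\le2\alpha\|x^\dagger\|^2+\frac{2A^2\sigma^2}{n\alpha^{\frac1{2m}}} .
\]
\end{theorem}

\begin{proof}
Since the $e_i$ are independent and centered, $\E[X_j^2]\le|u_j|_n^2\le1$. Hence $\E[\xi^2]\le1$. Square \eqref{eq:path} and take expectations.
\end{proof}

\subsection{Convergence in the dual norm}

Let $T=(K^*K)^{1/4}$, and let $W$ be the range of $T$, with $\|Tg\|_W=\|g\|$ for $g\in(\ker K)^\perp$. The dual norm with respect to the $L^2$ pairing is $\|v\|_{W^*}=\|Tv\|$. Since $\|T^2v\|=\|Kv\|$,
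\begin{equation}\label{eq:dual}
\|v\|_{W^*}^2=(T^2v,v)\le\|Kv\|\,\|v\| .
\end{equation}
To control $\|Kv\|$ we need the points to fill the interval. Put $h=\max_{s\in[a,b]}\min_i|s-s_i|$. As in \cite{LZ}, we call the points \emph{quasi-uniform} if $n\ge2$ and $h\le B\min_{i\ne i'}|s_i-s_{i'}|$ for a fixed $B$. Constants in statements about $W^*$ may depend on $B$.

The next proof includes the one-dimensional case of a sampling inequality of \cite{Utreras}. We derive it from the classical interpolation inequality \cite[Theorem 5.2]{AF}
\begin{equation}\label{eq:interp}
\|f'\|\le C\|f\|^{1-\frac1m}\|f\|_{H^m}^{\frac1m},\qquad f\in H^m(a,b).
\end{equation}

\begin{lemma}\label{lem:weak}
If the points are quasi-uniform and $\alpha\ge h^{2m}$, then $\|v\|_{W^*}\le C\alpha^{-1/4}\en{v}_\alpha$ for all $v\in L^2(a,b)$.
\end{lemma}

\begin{proof}
Put $f=Kv$. Let $I_i$ be the interval of points of $[a,b]$ whose nearest sampling point is $s_i$. It has length at most $2h$, and $f(s)^2\le2f(s_i)^2+2h\int_{I_i}|f'|^2$ for $s\in I_i$. Integrating and summing gives
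\[
\|f\|^2\le4nh\,|f|_n^2+4h^2\|f'\|^2 .
\]
Quasi-uniformity gives $nh\le nBL/(n-1)\le2BL$. Moreover,
\[
4h^2\|f'\|^2\le\tfrac12\|f\|^2+Ch^{2m}\|f\|_{H^m}^2 .
\]
This is trivial for $m=1$, and follows from \eqref{eq:interp} and Young's inequality for $m\ge2$. Since $\|f\|_{H^m}\le C\|v\|$ and $h^{2m}\le\alpha$, we obtain $\|Kv\|\le C\en{v}_\alpha$. Insert this and $\|v\|\le\alpha^{-1/2}\en{v}_\alpha$ into \eqref{eq:dual}.
\end{proof}

\begin{cor}\label{cor:msweak}
Assume {\rm(N1)}. If the points are quasi-uniform and $\alpha\ge h^{2m}$, then
\[
\E\big[\|x_{n,\alpha}-x^\dagger\|_{W^*}^2\big]\le C\alpha^{\frac12}\|x^\dagger\|^2+\frac{C\sigma^2}{n\alpha^{\frac12+\frac1{2m}}} .
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:weak} to $x_{n,\alpha}-x^\dagger$ and use Theorem \ref{thm:ms}.
\end{proof}

\begin{rem}
This is the bound reached in the proof of \cite[Theorem 3.8]{LZ}; the statement there prints $\frac1{1+2m}$ in place of $\frac1{2m}$. If $x^\dagger\ne0$ and $\alpha^{\frac12+\frac1{4m}}$ is comparable to $\sigma n^{-1/2}\|x^\dagger\|^{-1}$, the bounds in Theorem \ref{thm:ms} and Corollary \ref{cor:msweak} are of order
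\[
(\sigma n^{-\frac12})^{\frac{4m}{2m+1}}\|x^\dagger\|^{\frac2{2m+1}}
\qquad\text{and}\qquad
(\sigma n^{-\frac12})^{\frac{2m}{2m+1}}\|x^\dagger\|^{\frac{2m+2}{2m+1}},
\]
respectively. These are the rates of \cite[Corollaries 3.1 and 3.2]{LZ}.
\end{rem}

\section{Convergence under sub-Gaussian noise}\label{sec:sg}

In this section we assume (N2), and the sampling points are again arbitrary. By Theorem \ref{thm:path}, it suffices to control the single random variable $\xi$.

\subsection{Preliminaries}

The variables $X_j$ are in general dependent. This causes no difficulty, because $\xi^2$ is a convex combination of their squares.

\begin{lemma}\label{lem:exp}
Under {\rm(N2)}, $\E[\exp(\xi^2/4)]\le\sqrt2$.
\end{lemma}

\begin{proof}
By \eqref{eq:xi} and independence of the $e_i$,
\[
\E[\exp(tX_j)]\le\exp(t^2|u_j|_n^2/2)\le\exp(t^2/2),\qquad t\in\R .
\]
Let $g$ be a standard normal variable independent of $e$. Integrating $\exp(gX_j/\sqrt2)$ in the two possible orders gives
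\[
\E[\exp(X_j^2/4)]=\E[\exp(gX_j/\sqrt2)]\le\E[\exp(g^2/4)]=\sqrt2 .
\]
By Jensen's inequality, $\exp(\xi^2/4)\le\sum_jp_j\exp(X_j^2/4)$. Take expectations.
\end{proof}

\subsection{Main result}

We can now prove \cite[Theorem 4.1]{LZ}.

\begin{theorem}\label{thm:main}
Assume {\rm(N2)} and put $\rho_0=\|x^\dagger\|+\sigma n^{-1/2}$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:rule}
\alpha^{\frac12+\frac1{4m}}\ge\kappa\,\sigma n^{-\frac12}\rho_0^{-1}.
\end{equation}
Then for all $z\ge0$,
\[
\Pb\big(|Kx_{n,\alpha}-Kx^\dagger|_n\ge\alpha^{\frac12}\rho_0z\big)\le2\exp(-cz^2)
\quad\text{and}\quad
\Pb\big(\|x_{n,\alpha}\|\ge\rho_0z\big)\le2\exp(-cz^2),
\]
where $c=\min\{1/24,\ \kappa^2/(8A^2)\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:path} and \eqref{eq:rule},
\begin{equation}\label{eq:scaled}
\en{x_{n,\alpha}-x^\dagger}_\alpha\le\alpha^{\frac12}\rho_0\,(1+A\xi/\kappa).
\end{equation}
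Put $Y=2+A\xi/\kappa$. Then $|Kx_{n,\alpha}-Kx^\dagger|_n\le\alpha^{1/2}\rho_0Y$ and $\|x_{n,\alpha}\|\le\|x^\dagger\|+\|x_{n,\alpha}-x^\dagger\|\le\rho_0Y$. The choice of $c$ gives $cY^2\le8c+2cA^2\xi^2/\kappa^2\le1/3+\xi^2/4$. Markov's inequality and Lemma \ref{lem:exp} therefore yield
\begin{equation}\label{eq:tail}
\Pb(Y\ge z)\le\sqrt2\,\exp(1/3)\exp(-cz^2)\le2\exp(-cz^2),
\end{equation}
which proves both estimates.
\end{proof}

\begin{rem}
The parameter rule is written in \cite{LZ} as $\alpha^{\frac12+\frac1{4m}}=O(\sigma n^{-1/2}\rho_0^{-1})$, meaning that the two sides have the same order. Condition \eqref{eq:rule} is the lower half of this relation, and it is the half that the proof in \cite{LZ} uses. It cannot be dropped. As $\alpha\to0$, the threshold $\alpha^{1/2}\rho_0z$ tends to zero, while $Kx_{n,\alpha}-Kx^\dagger$ tends in $\R^n$ to the projection of $e$ onto the sampled range of $K$.
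\end{rem}

The weak-norm estimate \cite[Corollary 4.1]{LZ} follows from the same bound.

\begin{cor}
In the setting of Theorem \ref{thm:main}, suppose that the points are quasi-uniform and $\alpha\ge h^{2m}$. There is $c'>0$, depending only on $K$, $m$, $a$, $b$, $B$ and $\kappa$, such that
\[
\Pb\big(\|x_{n,\alpha}-x^\dagger\|_{W^*}\ge\alpha^{\frac14}\rho_0z\big)\le2\exp(-c'z^2),\qquad z\ge0 .
\]
\end{cor}

\begin{proof}
Lemma \ref{lem:weak} and \eqref{eq:scaled} give $\|x_{n,\alpha}-x^\dagger\|_{W^*}\le C\alpha^{1/4}\rho_0Y$. Apply \eqref{eq:tail} with $z/C$ in place of $z$.
\end{proof}

\begin{rem}
Let $\alpha_*$ give equality in \eqref{eq:rule}. Since $\en{v}_{\alpha_*}\le\en{v}_\alpha$ for $\alpha\ge\alpha_*$, we may use \eqref{eq:noise} at $\alpha_*$ in the proof of Theorem \ref{thm:path}. Then \eqref{eq:scaled} holds for all $\alpha\ge\alpha_*$ with one and the same $\xi$. Hence Theorem \ref{thm:main} remains true for any parameter chosen from the data that satisfies \eqref{eq:rule}.
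\end{rem}

\begin{thebibliography}{99}

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}. Second edition, Academic Press, 2003.

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73:331--355, 1967.

\bibitem{CTZ} Z.~Chen, R.~Tuo and W.~Zhang. Stochastic convergence of a nonconforming finite element method for the thin plate spline smoother for observational data. \emph{SIAM J. Numer. Anal.}, 56:635--659, 2018.

\bibitem{CZZ} Z.~Chen, W.~Zhang and J.~Zou. Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems. \emph{SIAM J. Numer. Anal.}, 60:751--780, 2022. arXiv:2104.02352.

\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, no.~52, 2012. arXiv:1110.2842.

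\bibitem{LZ} D.-P. Ling and W.~Zhang. A data-driven approach to solving first-kind Fredholm integral equations and their convergence analysis. arXiv:2512.23362, 2025.

\bibitem{LZ2} D.-P. Ling and W.~Zhang. Stochastic convergence analysis for large-scale linear discrete ill-posed problems. arXiv:2605.18259, 2026.

\bibitem{Mendelson} S.~Mendelson. Geometric parameters of kernel machines. In \emph{Computational Learning Theory (COLT 2002)}, pages 29--43. Springer, 2002.

\bibitem{MS} M.~Mollenhauer and C.~Schillings. On the concentration of subgaussian vectors and positive quadratic forms in Hilbert spaces. arXiv:2306.11404, 2023.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, no.~82, 2013.

\bibitem{Utreras} F.~I. Utreras. Convergence rates for multivariate smoothing spline functions. \emph{J. Approx. Theory}, 52:1--27, 1988.

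\bibitem{Geer} S.~A. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Zhang02} T.~Zhang. Effective dimension and generalization of kernel learning. In \emph{Advances in Neural Information Processing Systems 15}, pages 454--461, 2002.

\bibitem{Zhang05} T.~Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Comput.}, 17:2077--2098, 2005.

\end{thebibliography}

\end{document}
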